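\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,geometry,booktabs,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\FT}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Optimal deconvolution in unlinked linear models\\ with arbitrary design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In unlinked linear regression, one observes $n$ copies of a covariate $X\in\RR^d$ and $n$ copies of a response $Y=\beta_0^\top X+\epsilon$, with no pairing between them. Balabdaoui, Di Noia and Durot showed that the law of $\beta_0^\top X$ can be estimated at rate $n^{-1/2}$ in the Wasserstein distance of order 1, provided that the design satisfies an eigenvalue condition. We determine the minimax rate when nothing is assumed about the design, up to constants that depend on neither $n$ nor $d\geq2$. For ordinary smooth noise of order $s\geq1$ it is
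$\min\{(d\log n/n)^{1/(2s)},\,n^{-1/(2s+1)}\}$.
We also obtain the exact rate for every $s\in(0,1)$ and for supersmooth noise. For ordinary smooth noise and $d=2$, the least squares estimator used in earlier work misses the minimax rate by a power of $n$. Our estimator attains it. It also converges at rate $n^{-1/2}$ under a constant rank condition which is weaker than the eigenvalue condition and, unlike it, covers centred Gaussian designs.
\end{abstract}

\section{Introduction}
\subsection{Background and contributions}
Unlinked regression asks what can be learned about a regression model from a sample of covariates and a sample of responses that cannot be matched. When the regression function is monotone, the problem is close to deconvolution and the rates are slow; see \citet{carpentier}, \citet{rigollet}, \citet{bdd21} and \citet{durot}. For linear regression functions, \citet{azadkia} introduced the deconvolution least squares estimator (DLSE). Identifiability of the regression vector is studied by \citet{bss}, and the use of an additional linked sample by \citet{chen}.

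In classical deconvolution, the law $\mu_0$ of a latent variable $Z$ is estimated from copies of $Z+\epsilon$ alone. Suppose that only a moment of $\mu_0$ is bounded, and that the loss is the Wasserstein distance $W_1$. If the characteristic function of the noise decays like $|t|^{-s}$ with $s>1/2$, the minimax rate is $n^{-1/(2s+1)}$ \citep{dfm}. If it decays like $\exp(-c|t|^s)$, the rate is $(\log n)^{-1/s}$ \citep{dm}.

The closest earlier work is \citet{bdd26}, which connects the two problems. There $Z=\beta_0^\top X$, and $\mu_0$ is estimated by the empirical law of $\widehat\beta_n^\top X_1,\dots,\widehat\beta_n^\top X_n$, where $\widehat\beta_n$ is the DLSE. Their main result, Theorem 2, gives the rate $n^{-1/2}$ in $W_1$. It requires the Hessian of the population criterion to be positive definite at every vector compatible with the law of $Y$, along with several regularity conditions. The Hessian condition involves the unknown design, and it fails for centred Gaussian covariates as soon as $d\geq2$. Moreover, the design and the dimension are held fixed. The theorem therefore leaves open how much an unlinked sample of covariates is worth in general.

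We answer this question through three contributions.
\begin{enumerate}
\item We prove the rate $n^{-1/2}$ when positive definiteness is replaced by a constant rank condition. The noise may have any density, $X$ needs one moment, and the tail condition on $\mu_0$ is the one that is needed without noise (Theorem \ref{th:param}).
\item We find the minimax rate over all designs, as a function of $n$, $d$ and the smoothness of the noise (Theorems \ref{th:upper} and \ref{th:lower}). This is the main result. One estimator attains this rate and also has the rate $n^{-1/2}$ under the constant rank condition.
\item We show that the DLSE can be less accurate, by a power of $n$, than an estimator that discards the covariates (Proposition \ref{prop:dlse}).
\end{enumerate}
Table \ref{tab} gives two examples.

\begin{table}[ht]
\centering
\caption{Order of the worst-case $W_1$ risk for $d=2$.}\label{tab}
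\begin{tabular}{@{}lccc@{}}
\toprule
Noise & DLSE (lower bound) & Without covariates & Minimax rate\\
\midrule
Exponential & $n^{-1/4}$ & $n^{-1/3}$ & $(\log n/n)^{1/2}$\\
Laplace & $n^{-1/6}$ & $n^{-1/5}$ & $(\log n/n)^{1/4}$\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools are borrowed. The estimator applies the minimum distance method of \citet{yatracos}, see also \citet{devroye}, to a deconvolution kernel estimator \citep{carroll}. Low frequencies are handled as in \citet{dfm}. The factor $T^{s-1}$ that we pay at a high frequency $T$ appears, with an extra logarithm, in the inversion inequality of \citet{rousseau}. Constant rank conditions are classical in identification theory \citep{rothenberg}. In the lower bounds, perturbing a heavy-tailed density by band-limited functions follows \citet{fan} and \citet{dfm}. The additional difficulty here is that many perturbed laws must be realized exactly as linear forms of one random vector in $\RR^d$.

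\subsection{The setting}
Let $X$ be a random vector in $\RR^d$, whose law we call the design, and let
\begin{align*}
Y=\beta_0^\top X+\epsilon .
\end{align*}
The design and $\beta_0$ are unknown. The noise $\epsilon$ is independent of $X$ and has a known density $f_\epsilon$, with distribution function $F^\epsilon$ and characteristic function $\kappa$. The target is the law $\mu_0$ of $Z=\beta_0^\top X$.

We observe a sample $\mathcal X_n=\{X_1,\dots,X_n\}$ of i.i.d.\ copies of $X$ and a sample $\mathcal Y_n=\{Y_1,\dots,Y_n\}$ with $Y_i=Z_i+\epsilon_i$. The $Z_i$ are i.i.d.\ with law $\mu_0$. The $\epsilon_i$ are i.i.d.\ copies of $\epsilon$, independent of $(X_1,\dots,X_n,Z_1,\dots,Z_n)$. In the upper bounds, the $Z_i$ may depend on $\mathcal X_n$ in any way, so that independent, shuffled and partly overlapping samples are all covered. In the lower bounds, the two samples are independent.

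\subsection{Notation}
For $\beta\in\RR^d$, let $\mu_\beta$ be the law of $\beta^\top X$ and $\mu^*_\beta$ the empirical law of $\beta^\top X_1,\dots,\beta^\top X_n$. The distribution functions of $\mu_\beta$, $\mu_\beta^*$, $Z$, $Y$ and $\beta^\top X+\epsilon$ are $F_\beta$, $F_\beta^*$, $F_0$, $F^Y$ and $H_\beta$. The density of $Y$ is $f_Y$, and $F_n^Y$ is the empirical distribution function of $\mathcal Y_n$. We set $\mathcal B_0=\{\beta:\mu_\beta=\mu_0\}$ and
\begin{align*}
\DD_n(\beta)=\int(F_n^Y-F_\beta^**f_\epsilon)^2\,dF_n^Y,\qquad
\mathcal D(\beta)=\int(F^Y-H_\beta)^2\,dF^Y .
\end{align*}
A DLSE is a minimizer $\widehat\beta_n$ of $\DD_n$ over $\RR^d$.

Recall that $W_1$ is the $L^1$ distance between distribution functions. If $\mu_n$ is the empirical law of $n$ independent draws from $\mu$, then \citep[Theorem 3.2]{bobkov}
\begin{align}\label{eq:BL}
\EE W_1(\mu_n,\mu)\leq\frac{2J(\mu)}{\sqrt n},\qquad J(\mu):=\int_0^\infty\sqrt{\mu(\{z:|z|\geq t\})}\,dt .
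\end{align}
A bound on a moment of order $p>2$ gives a bound on $J(\mu)$. The Fourier transform is $\FT g(t)=\int e^{it^\top x}g(x)dx$, and the spectrum of $g$ is the support of $\FT g$. On $\RR$ we use Carlson's inequality
\begin{align}\label{eq:carlson}
\|g\|_1^2\leq\|\FT g\|_2\,\|(\FT g)'\|_2 .
\end{align}
The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the noise law and on the numbers $p$ and $M$ of Section \ref{sec:minimax}. They never depend on $n$, $d$ or the design. Probabilities are outer probabilities where needed.

\subsection{Organization of the paper}
Section \ref{sec:main} states the results, first for a fixed design and then uniformly over designs. Section \ref{sec:proofs} states six lemmas, derives the results from them, and ends with the proofs of the lemmas.

\section{Main results}\label{sec:main}
\subsection{Parametric rate under a constant rank condition}
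Suppose that $\EE\|X\|<\infty$, and define
\begin{align*}
h_\beta(y)=\EE\big[Xf_\epsilon(y-\beta^\top X)\big],\qquad
\mathcal K(\beta)=\{u\in\RR^d:\ u^\top h_\beta=0\text{ a.e.}\}.
\end{align*}
Equivalently, $u\in\mathcal K(\beta)$ if and only if $\EE(u^\top X\mid\beta^\top X+\epsilon)=0$. By dominated convergence and continuity of translations in $L^1$, the map $\beta\mapsto h_\beta$ is continuous into $L^1(\RR;\RR^d)$. We use two conditions.
\begin{itemize}
\item[(I)] If $H_\beta=F^Y$, then $\beta\in\mathcal B_0$.
\item[(R)] Each point of $\mathcal B_0$ has a neighbourhood on which $\dim\mathcal K(\beta)$ is constant.
\end{itemize}
Condition (I) is the identifiability assumption of \citet{bdd26}. It holds whenever $\kappa$ has no zeros.

\begin{theorem}\label{th:param}
Fix $d$, the design and $\beta_0$. Assume $\EE\|X\|<\infty$, (I) and (R). Let $\check\beta_n$ be a DLSE or, more generally, any estimator such that $\DD_n(\check\beta_n)=O_\PP(n^{-1})$.
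\begin{enumerate}
\item We have $\dist(\check\beta_n,\mathcal B_0)=O_\PP(n^{-1/2})$.
\item If $J(\mu_0)<\infty$, then $W_1(\mu^*_{\check\beta_n},\mu_0)=O_\PP(n^{-1/2})$.
\end{enumerate}
\end{theorem}

This contains Theorem 2 of \citet{bdd26}, whose proof uses (I) for both claims. Indeed, that theorem assumes that $U(\beta)=\int h_\beta h_\beta^\top dF^Y$ is positive definite on $\mathcal B_0$. This implies $\mathcal K(\beta)=\{0\}$ on $\mathcal B_0$, and hence on a neighbourhood of $\mathcal B_0$ by continuity of $h_\beta$. It also assumes that $F^\epsilon$ has two bounded continuous derivatives, that $X$ has a moment of order larger than 2 and charges no hyperplane through the origin, and that $\mu_0$ has a bounded density. None of this is needed above. The condition $J(\mu_0)<\infty$ is necessary even for $W_1(\mu^*_{\beta_0},\mu_0)=O_\PP(n^{-1/2})$; see \citet{delbarrio}.

To see that (R) is strictly weaker, let $X=\Sigma^{1/2}V$, where $\Sigma$ is positive definite and $V$ is spherically symmetric, integrable and not almost surely zero. For $\beta\neq0$ we have $\EE(X\mid\beta^\top X)=\Sigma\beta\,\beta^\top X/(\beta^\top\Sigma\beta)$. Thus $h_\beta$ is $\Sigma\beta$ times a scalar function. This function is not zero, since its Fourier transform is a nonzero multiple of $\kappa(t)\frac{d}{dt}\EE e^{it\beta^\top X}$. So $\dim\mathcal K(\beta)=d-1$, and (R) holds for every $\beta_0\neq0$, whereas $U(\beta_0)$ has rank one. In particular, Theorem \ref{th:param} proves the rate that \citet{bdd26} observed in their Gaussian simulation settings (a) and (b).

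\subsection{Minimax deconvolution with arbitrary design}\label{sec:minimax}
We now drop every condition on the design. Fix $p>2$ and $M>0$, and assume only that
\begin{align}\label{eq:class}
\int|z|^p\,d\mu_0(z)\leq M .
\end{align}
Let $\ell$ be the smallest integer with $2\ell>p+1$, and note that $2\leq\ell\leq p$. Throughout this subsection we assume that $\EE|\epsilon|^p<\infty$ and that, for some $s,c,C>0$, one of the following conditions holds for all $t\in\RR$:
\begin{itemize}
\item[(OS)] $|\kappa(t)|\geq c(1+|t|)^{-s}$ and $|\kappa^{(j)}(t)|\leq C(1+|t|)^{-s-j}$ for $0\leq j\leq\ell$;
\item[(SS)] $c\exp(-C|t|^s)\leq|\kappa(t)|\leq C\exp(-c|t|^s)$.
\end{itemize}
Condition (OS) holds for the Gamma law with shape $s$ and, with $s=2$, for the Laplace law. Condition (SS) holds for the Gaussian law with $s=2$. Translates of these laws are handled by translating the responses.

Let $n\geq3$. Under (OS), put $v(B)=(\sum_{1\leq k\leq B}k^{2s-2})^{1/2}$ and
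\begin{align*}
N=\min\{d\log n,\ n^{1/(2s+1)}\},\qquad T=(n/N)^{1/(2s)},\qquad r_{n,d}=\frac{v(N)}{\sqrt n}+\frac1T .
\end{align*}
Since $1\leq N\leq T$ and $N^{s-1/2}n^{-1/2}=(N/T)^{s-1}/T$, we have
\begin{align}\label{eq:rate}
r_{n,d}\asymp
\begin{cases}
n^{-1/2}&\text{if }0<s<1/2,\\
n^{-1/2}\sqrt{\log(2N)}&\text{if }s=1/2,\\
n^{-1/2}N^{s-1/2}&\text{if }1/2<s\leq1,\\
(N/n)^{1/(2s)}&\text{if }s\geq1.
\end{cases}
\end{align}
Under (SS), put $N=T=\max\{1,c_0(\log n)^{1/s}\}$ and $r_{n,d}=1/T$. Here the constant $c_0>0$ is small enough that $1/|\kappa|\lesssim n^{1/8}$ on $[-2T,2T]$.

The estimator is built in three steps.

\emph{A pilot estimator.} Fix an even $C^\infty$ function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For $B\geq1$, define real integrable kernels by
\begin{align*}
\FT k_B(t)=\chi(t/B),\qquad \FT\widetilde k_B(t)=\chi(t/B)/\kappa(t).
\end{align*}
The pilot estimator of $F_0$ is $\widetilde F=F_n^Y*\widetilde k_T$.

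\emph{A finite set of candidates.} Let $\alpha=\min(s,1)/2$. Let $\mathcal U$ be a maximal $n^{-1/\alpha}$-separated subset of $\{u\in\RR^d:\|u\|\leq n\}$ that contains 0. With $\Sigma_n=n^{-1}\sum_iX_iX_i^\top$ and $^+$ denoting the Moore--Penrose inverse, put
\begin{align*}
\mathcal N=\{(\Sigma_n^{1/2})^+u:\ u\in\mathcal U\},\qquad
\mathcal S=\{\sign(F^*_\beta-F^*_{\beta'}):\ \beta,\beta'\in\mathcal N\}.
\end{align*}

\emph{Selection.} For $g\in L^1(\RR)$, let $\|g\|_{\mathcal S}=\max_{\psi\in\mathcal S}|\int\psi g|$. We define
\begin{align}\label{eq:est}
\widetilde\beta_n\in\arg\min_{\beta\in\mathcal N}\MM_n(\beta),\qquad
\MM_n(\beta)=\|F_\beta^*-\widetilde F\|_{\mathcal S}+r_{n,d}\sqrt{n\DD_n(\beta)},
\end{align}
and estimate $\mu_0$ by $\mu^*_{\widetilde\beta_n}$. The construction uses neither $p$ nor $M$.

\begin{theorem}\label{th:upper}
For all $n\geq3$ and $d\geq1$, every design, and every $\beta_0$ satisfying \eqref{eq:class},
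\begin{align*}
\EE W_1(\mu^*_{\widetilde\beta_n},\mu_0)\lesssim r_{n,d}
\qquad\text{and}\qquad
\EE\sqrt{n\DD_n(\widetilde\beta_n)}\lesssim1 .
\end{align*}
In particular, for any fixed design and $\beta_0$ that also satisfy $\EE\|X\|<\infty$ and (R), we have $W_1(\mu^*_{\widetilde\beta_n},\mu_0)=O_\PP(n^{-1/2})$.
\end{theorem}

The rate $r_{n,d}$ cannot be improved, even by an estimator that knows the design.

\begin{theorem}\label{th:lower}
Suppose that $\mathcal X_n$ and $\mathcal Y_n$ are independent. There is $n_0$, depending only on $p$, $M$ and the noise law, such that for all $n\geq n_0$ and $d\geq2$ one can find a design on $\RR^d$ with
\begin{align*}
\inf_{\widehat\mu}\ \sup_{\beta_0}\ \EE W_1(\widehat\mu,\mu_0)\gtrsim r_{n,d}.
\end{align*}
The infimum is over all estimators, and the supremum is over all $\beta_0$ satisfying \eqref{eq:class}.
\end{theorem}

Thus, under (OS) with $s>1/2$, the covariates improve the order of the worst-case risk exactly when $d\log n=o(n^{1/(2s+1)})$. For fixed $d$, the rate is parametric up to logarithms exactly when $s\leq1$. The logarithms in \eqref{eq:rate} are already necessary for $d=2$. Under (SS), the covariates bring no gain in the worst case. A uniform polynomial rate for Gaussian noise therefore requires some restriction on the design.

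The first term of the criterion in \eqref{eq:est} is what separates $\widetilde\beta_n$ from least squares. The next result shows that least squares alone is not enough.

\begin{proposition}\label{prop:dlse}
Assume (OS), $d=2$, and that $\mathcal X_n$ and $\mathcal Y_n$ are independent. There is $c>0$ such that, for every large $n$, one can find a design with a smooth positive density and a $\beta_0$ satisfying \eqref{eq:class} for which, with probability at least $c$, every DLSE satisfies
\begin{align*}
W_1(\mu^*_{\widehat\beta_n},\mu_0)\geq c\,n^{-1/(2s+2)}.
\end{align*}
\end{proposition}

We note two limitations. Computing \eqref{eq:est} requires a search over $n^{O(d)}$ candidates, and we have not studied it numerically. Also, we claim no lower bound for $d=1$ or for shuffled samples.

\section{Proofs}\label{sec:proofs}
\subsection{Preparatory lemmas}
Put $\delta_n^Y=\|F_n^Y-F^Y\|_\infty$ and $\delta_n^X=\sup_\beta\|F_\beta^*-F_\beta\|_\infty$. Half-spaces form a VC class. Hence, by Theorems 2.6.7 and 2.14.1 of \citet{vdvw}, if $\mathcal H$ is a family of half-spaces of $\RR^d$ all contained in a Borel set $E$, then
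\begin{align}\label{eq:VC}
\EE\sup_{A\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\one_A(X_i)-\PP(X\in A)\Big|\leq C_d\sqrt{\frac{\PP(X\in E)}n},
\end{align}
where $C_d$ depends only on $d$. In particular, $\sqrt n\,\EE(\delta_n^X+\delta_n^Y)$ is bounded by a constant that depends only on $d$.

\begin{lemma}\label{lem:compare}
For all $\beta\in\RR^d$,
\begin{align*}
\sqrt{\DD_n(\beta)}\leq\|F^Y-H_\beta\|_\infty+\delta_n^X+\delta_n^Y,\qquad
\sqrt{\mathcal D(\beta)}\leq2\sqrt{\DD_n(\beta)}+2\delta_n^X+8\delta_n^Y .
\end{align*}
These bounds hold for any continuous $F^Y$, whether or not it comes from the linear model.
\end{lemma}

\begin{lemma}\label{lem:rank}
Assume $\EE\|X\|<\infty$, (I) and (R), and that no proper linear subspace contains $X$ almost surely. Then $\mathcal B_0$ is compact, and there are $\eta,C>0$ such that $\mathcal D(\beta)\leq\eta$ implies $\dist(\beta,\mathcal B_0)\leq C\sqrt{\mathcal D(\beta)}$.
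\end{lemma}

For $1\leq A\leq B$, let $G_{A,B}(x)=\int_{-\infty}^x(\widetilde k_B-\widetilde k_A)$. Its Fourier transform is
\begin{align*}
\FT G_{A,B}(t)=\frac{\chi(t/B)-\chi(t/A)}{-it\kappa(t)},
\end{align*}
which vanishes unless $A\leq|t|\leq2B$. Under (OS), uniformly in $A$ and $B$,
\begin{align}\label{eq:symbol}
|\FT G_{A,B}(t)|\lesssim|t|^{s-1},\qquad|(\FT G_{A,B})'(t)|\lesssim|t|^{s-2}.
\end{align}

\begin{lemma}\label{lem:high}
Assume (OS). For a measurable function $\psi$ with $|\psi|\leq1$, let
\begin{align*}
g_\psi(y)=\int\psi(x)G_{N,T}(x-y)\,dx,\qquad\bar g_\psi(z)=\EE g_\psi(z+\epsilon).
\end{align*}
\begin{enumerate}
\item The Lipschitz constant of $\bar g_\psi$ is at most $2\|k_1\|_1$.
\item Up to a constant, $\|g_\psi\|_\infty$ is at most $N^{s-1}$ if $s<1$, $\log(2T)$ if $s=1$, and $T^{s-1}$ if $s>1$.
\item If $s=1$, then $\sup_z\EE g_\psi(z+\epsilon)^2\lesssim1$.
\end{enumerate}
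\end{lemma}

The lower bounds use two radial probability densities on $\RR^2$. The first is $\Gamma(x)\propto(1+\|x\|^2)^{-\ell-1/2}$, whose marginal is $\gamma(z)\propto(1+z^2)^{-\ell}$. The second is a Schwartz density $\Phi$ with spectrum in $\{\|t\|\leq1/4\}$, whose marginal we call $\varphi$. For instance, $\Phi$ may be the normalized square of the Fourier transform of a real, smooth, radial function supported in $\{\|t\|\leq1/8\}$. Fix $c_1>0$ with $4c_1\Phi\leq\Gamma$, and $\Lambda>0$ such that $\FT\varphi\geq1/2$ on $[-\pi/\Lambda,\pi/\Lambda]$.

For a unit vector $\theta$ and $g\in L^1(\RR^2)$, let $\pi_\theta g$ be the marginal of $g$ in the direction $\theta$. Since $\FT(\pi_\theta g)(t)=\FT g(t\theta)$, the function $g(x)=\Phi(x)e^{i\xi^\top x}$ satisfies
\begin{align}\label{eq:slice}
\pi_\theta g(z)=
\begin{cases}
\varphi(z)e^{i\omega z}&\text{if }\xi=\omega\theta,\\
0&\text{if }\dist(\xi,\RR\theta)>1/4.
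\end{cases}
\end{align}
For $B\geq1$, let $\Psi_B(z)=\int_{-\infty}^z\varphi(x)\cos(Bx)dx$. Its Fourier transform is $\{\FT\varphi(t+B)+\FT\varphi(t-B)\}/(-2it)$. It follows that $\Psi_1,\Psi_2,\dots$ are orthogonal in $L^2$, and that
\begin{align}\label{eq:Psi}
\|\Psi_B\|_\infty\lesssim1/B,\qquad\|\Psi_B\|_2\asymp1/B,\qquad\|\Psi_B\|_1\geq1/(2B).
\end{align}

Call a finite family $\mathcal G$ of densities on $\RR$ \emph{$d$-realizable} if there is one random vector $X\in\RR^d$ such that each member of $\mathcal G$ is the density of some $\beta^\top X$. Adding zero coordinates shows that $\mathcal G$ is then realizable in every larger dimension. Let $\mathcal R_n(\mathcal G)$ be the minimax $W_1$ risk for estimating a law in $\mathcal G$ from $\mathcal Y_n$, with randomized estimators allowed.

\begin{lemma}\label{lem:chi}
Assume (OS), and let $f\geq\gamma/2$ be a density. Then $f*f_\epsilon\gtrsim\gamma$. If $|\Delta|\leq a\gamma$ and $\FT\Delta$ vanishes on $(-B,B)$ for some $a,B>0$, then
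\begin{align*}
\int\frac{(\Delta*f_\epsilon)^2}{f*f_\epsilon}\lesssim a^2B^{-2s}.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:embed}
There is $c_2>0$, depending only on $\ell$, with the following property. Let $P_1,\dots,P_Q$ be real trigonometric polynomials with nonzero integer frequencies and $\|P_q\|_\infty\leq c_2Q^{-2\ell-1}$. Then the functions $\gamma+\varphi P_q$ are densities lying between $\gamma/2$ and $3\gamma/2$, and they form a $2$-realizable family.
\end{lemma}

Finally, for $K\geq1$, call real functions $P_1,\dots,P_Q$ a \emph{dictionary at frequency $K$} if $P_q(z)=\sum_{\omega\in\Omega}c_{q\omega}e^{i\omega z}$ for a $1$-separated set $\Omega\subset\{K\leq|\omega|\leq4K\}$, and
\begin{align*}
\|P_q\|_\infty\leq1,\qquad\sum_{\omega\in\Omega}|c_{q\omega}-c_{q'\omega}|^2\geq\frac1{16}\quad\text{for }q\neq q'.
\end{align*}
Given a dictionary, $a\in(0,1]$ and a word $w=(w_0,\dots,w_{m-1})\in\{1,\dots,Q\}^m$, put
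\begin{align}\label{eq:fw}
f_w(z)=\frac12\gamma(z)+\frac12\sum_{j=0}^{m-1}\big\{\varphi\,(1+aP_{w_j})\big\}(mz-\Lambda j).
\end{align}
This is a probability density, because $\int\varphi P_q=0$.

\begin{lemma}\label{lem:fano}
We have $f_w\leq C\gamma$, where $C$ depends only on $\ell$. Under (OS) there is $c_3>0$, depending only on $\ell$ and the noise law, with the following property. If $Q\geq(2e)^4$, if $\mathcal W$ is a set of at least $(Q/e)^m$ words, and if
\begin{align}\label{eq:fanocond}
na^2(mK)^{-2s}\leq c_3\,m\log Q,
\end{align}
then $\mathcal R_n(\{f_w:w\in\mathcal W\})\gtrsim a/(mK)$.
\end{lemma}

\subsection{Proof of Theorem \ref{th:param}}
All the quantities in the statement depend on $\beta$ only through its orthogonal projection on the smallest linear subspace that contains $X$ almost surely. We may therefore assume that this subspace is $\RR^d$.

By the first bound of Lemma \ref{lem:compare}, a DLSE satisfies $\DD_n(\widehat\beta_n)\leq\DD_n(\beta_0)=O_\PP(n^{-1})$. By the second bound, $\mathcal D(\check\beta_n)=O_\PP(n^{-1})$. The first claim now follows from Lemma \ref{lem:rank}.

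For the second claim, we use the same decomposition as \citet{bdd26}:
\begin{align*}
W_1(\mu^*_{\check\beta_n},\mu_0)\leq\dist(\check\beta_n,\mathcal B_0)\,\frac1n\sum_{i=1}^n\|X_i\|+\int\sup_{\beta\in\mathcal B_0}|F^*_\beta(t)-F_0(t)|\,dt .
\end{align*}
The first term is $O_\PP(n^{-1/2})$. Choose $b_1,\dots,b_k\in\mathcal B_0$, with $k\leq d$, spanning the same space as $\mathcal B_0$. As $\mathcal B_0$ is compact, there is $C>0$ such that $|\beta^\top x|\leq C\max_j|b_j^\top x|$ for all $\beta\in\mathcal B_0$ and all $x$. Hence, for $\beta\in\mathcal B_0$, the half-spaces $\{\beta^\top x>t\}$ if $t>0$, and $\{\beta^\top x\leq t\}$ if $t<0$, lie in the set $\{C\max_j|b_j^\top x|\geq|t|\}$. Each $b_j^\top X$ has law $\mu_0$, so this set has probability at most $d\,\PP(C|Z|\geq|t|)$. By \eqref{eq:VC}, the second term has expectation at most $2CC_d\sqrt d\,J(\mu_0)/\sqrt n$. \hfill$\Box$

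\subsection{Proof of Theorem \ref{th:upper}}
\emph{Step 1: a good candidate.} Let $A=\|\Sigma_n^{1/2}\beta_0\|$, so that $\EE A^2=\EE Z^2\lesssim1$. If $A\leq n$, let $u$ be a point of $\mathcal U$ closest to $\Sigma_n^{1/2}\beta_0$. Otherwise let $u=0$. Put $b=(\Sigma_n^{1/2})^+u\in\mathcal N$. Since $\Sigma_n^{1/2}b$ is the orthogonal projection of $u$ on the range of $\Sigma_n^{1/2}$,
\begin{align*}
\eta:=\Big(\frac1n\sum_{i=1}^n|(b-\beta_0)^\top X_i|^2\Big)^{1/2}\leq n^{-1/\alpha}+A\one_{A>n}.
\end{align*}
Thus $\EE\eta+\EE\eta^\alpha\lesssim1/n$. As $W_1(\mu_b^*,\mu^*_{\beta_0})\leq\eta$, we obtain from \eqref{eq:BL} that
\begin{align}\label{eq:b1}
\EE W_1(\mu_b^*,\mu_0)\lesssim n^{-1/2}.
\end{align}
Under either noise condition, the inversion formula gives
\begin{align*}
|F^\epsilon(y+x)-F^\epsilon(y)|\leq\int\min\Big(|x|,\frac2{|t|}\Big)|\kappa(t)|\,dt\lesssim|x|^\alpha\int|t|^{\alpha-1}|\kappa(t)|\,dt\lesssim|x|^\alpha .
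\end{align*}
By Jensen's inequality, $\|(F^*_b-F^*_{\beta_0})*f_\epsilon\|_\infty\lesssim\eta^\alpha$. Hence $\sqrt{\DD_n(b)}\lesssim\delta_n^Y+\|F^*_{\beta_0}-F_0\|_\infty+\eta^\alpha$, and \eqref{eq:VC} in dimension one yields
\begin{align}\label{eq:b2}
\EE\sqrt{n\DD_n(b)}\lesssim1 .
\end{align}

\emph{Step 2: reduction to the pilot estimator.} The seminorm $\|\cdot\|_{\mathcal S}$ is at most $\|\cdot\|_1$, with equality on the functions $F_\beta^*-F^*_{\beta'}$ for $\beta,\beta'\in\mathcal N$. Therefore
\begin{align*}
W_1(\mu^*_{\widetilde\beta_n},\mu_b^*)\leq\MM_n(\widetilde\beta_n)+\MM_n(b)\leq2\MM_n(b),\qquad
r_{n,d}\sqrt{n\DD_n(\widetilde\beta_n)}\leq\MM_n(b).
\end{align*}
As $n^{-1/2}\lesssim r_{n,d}$, both bounds of the theorem follow from $\EE\MM_n(b)\lesssim r_{n,d}$. By \eqref{eq:b1} and \eqref{eq:b2}, it suffices to prove that $\EE\|\widetilde F-F_0\|_{\mathcal S}\lesssim r_{n,d}$. Write $\zeta=F_n^Y-F^Y$. Since $F^Y*\widetilde k_T=F_0*k_T$,
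\begin{align}\label{eq:split}
\|\widetilde F-F_0\|_{\mathcal S}\leq\|F_0*k_T-F_0\|_1+\|\zeta*\widetilde k_1\|_1+\|\zeta*(\widetilde k_N-\widetilde k_1)\|_1+\|\zeta*(\widetilde k_T-\widetilde k_N)\|_{\mathcal S}.
\end{align}

\emph{Step 3: the bias and the frequencies below $N$.} The first term of \eqref{eq:split} is at most $\int|xk_T(x)|dx\lesssim1/T$, because $\|F_0(\cdot-x)-F_0\|_1=|x|$. The second has expectation at most $\|\widetilde k_1\|_1\EE\|\zeta\|_1\lesssim n^{-1/2}$, by \eqref{eq:BL} and $\EE|Y|^p\lesssim1$. For the other two terms, Fubini's theorem gives
\begin{align}\label{eq:average}
\zeta*(\widetilde k_B-\widetilde k_A)(x)=\frac1n\sum_{i=1}^nG_{A,B}(x-Y_i)-\EE G_{A,B}(x-Y),\qquad1\leq A\leq B.
\end{align}
Write $G=G_{1,N}$. By the Cauchy--Schwarz inequality and Plancherel's theorem, the third term has expectation at most
\begin{align*}
\frac1{\sqrt n}\int\sqrt{\EE G(x-Y)^2}\,dx
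\leq\Big(\frac\pi n\,\EE\int\big(1+(x+Y)^2\big)G(x)^2dx\Big)^{1/2}
\lesssim\frac{\|\FT G\|_2+\|(\FT G)'\|_2}{\sqrt n}.
\end{align*}
Under (OS), this is $\lesssim v(N)/\sqrt n$ by \eqref{eq:symbol}. Under (SS), $\kappa'$ is bounded, so that $|\FT G(t)|+|(\FT G)'(t)|\lesssim n^{1/4}|t|^{-1}\one_{|t|\geq1}$, and the bound is $\lesssim n^{-1/4}\lesssim r_{n,d}$.

\emph{Step 4: the frequencies above $N$.} The last term of \eqref{eq:split} vanishes if $N=T$. We may thus assume (OS) and $N=d\log n$. Comparing volumes gives $|\mathcal U|\leq(1+2n^{1+1/\alpha})^d$, so $\log(2|\mathcal S|)\lesssim N$. Let $\mu_n^Z$ be the empirical law of $Z_1,\dots,Z_n$. By \eqref{eq:average}, the last term is at most
\begin{align*}
\max_{\psi\in\mathcal S}\Big|\int\bar g_\psi\,d(\mu_n^Z-\mu_0)\Big|+\max_{\psi\in\mathcal S}\Big|\frac1n\sum_{i=1}^n\big\{g_\psi(Z_i+\epsilon_i)-\bar g_\psi(Z_i)\big\}\Big| .
\end{align*}
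By Lemma \ref{lem:high}, the first maximum is $\lesssim W_1(\mu_n^Z,\mu_0)$, whose expectation is $\lesssim n^{-1/2}$.

For the second maximum, condition on $\mathcal X_n$ and $Z_1,\dots,Z_n$. Then $\mathcal S$ is fixed, and the summands are independent and centred. Suppose that $\|g_\psi\|_\infty\leq L$ and $\sup_z\EE g_\psi(z+\epsilon)^2\leq\sigma^2$ for all $\psi\in\mathcal S$. By Bernstein's inequality and a union bound, the conditional expectation of the maximum is
\begin{align*}
\lesssim\sigma\sqrt{N/n}+LN/n=\sigma T^{-s}+LT^{-2s}.
\end{align*}
We insert the bounds of Lemma \ref{lem:high}, taking $\sigma=L$ when $s\neq1$. For $s<1$ we obtain $N^{s-1/2}n^{-1/2}\lesssim v(N)/\sqrt n$. For $s>1$ we obtain $1/T$. For $s=1$ we obtain $1/T+\log(2T)/T^2\lesssim1/T$. This proves the two bounds of the theorem.

The last statement follows from Theorem \ref{th:param}, since $\kappa$ has no zeros and \eqref{eq:class} implies $J(\mu_0)<\infty$. \hfill$\Box$

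\subsection{Proof of Theorem \ref{th:lower}}
All the latent densities below are bounded by $C\gamma$, with $C$ depending only on $p$. As $2\ell>p+1$, their $p$-th absolute moments are at most some $M_0=M_0(p)$. We may assume that $M\geq M_0$. Otherwise, put $\lambda=(M/M_0)^{1/p}$, carry out the construction for the noise $\epsilon/\lambda$, which satisfies the same condition with the same $s$, and multiply $X$ and $Y$ by $\lambda$.

Once the design is fixed, $\mathcal X_n$ is only a source of randomization. It therefore suffices to find a $d$-realizable family $\mathcal G$ of such densities with $\mathcal R_n(\mathcal G)\gtrsim r_{n,d}$. Throughout, $n$ exceeds a threshold that does not depend on $d$.

Under (SS), take the two densities $\gamma$ and $\gamma+c_1\varphi\cos(B\,\cdot)$, with $B=C_1(\log n)^{1/s}$. They are realized by the two coordinates of a vector in $\RR^2$, and their $W_1$ distance is at least $c_1/(2B)$ by \eqref{eq:Psi}. By \eqref{eq:carlson} and boundedness of $\kappa'$, the $L^1$ distance between their convolutions with $f_\epsilon$ is $\lesssim\exp(-cB^s)$ for some $c>0$. For $C_1$ large, this distance is at most $1/n$. The two laws of $\mathcal Y_n$ are then within $1/2$ in total variation, and Le Cam's two-point bound gives the result.

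From now on we assume (OS), and we put $\rho=1/(8s+8)$. We write $\mathsf F_L(x)=\sum_{|k|<L}(1-|k|/L)e^{ikx}\geq0$ for the Fej\'er kernel.

\medskip
\emph{Step 1: small perturbations.} Let
\begin{align*}
m=\Big\lfloor\frac{\min(d,n^\rho)}2\Big\rfloor,\qquad L=\Big\lfloor\frac{\log_2n}{8\ell+4}\Big\rfloor,\qquad K=mL,\qquad a_k=\frac{c_4k^s}{\sqrt n},
\end{align*}
where $c_4\in(0,c_2]$ is a small constant. For $\sigma\in\{-1,1\}^K$, put
\begin{align*}
f_\sigma(z)=\gamma(z)+\varphi(z)\sum_{k=1}^K\sigma_ka_k\cos(kz).
\end{align*}
We show that this family is $d$-realizable and has risk $\gtrsim v(K)/\sqrt n$.

Split $\{1,\dots,K\}$ into $m$ blocks $I_j$ of size $L$. Then $f_\sigma$ is the average over $j$ of the functions $\gamma+m\varphi\sum_{k\in I_j}\sigma_ka_k\cos(k\,\cdot)$. For each $j$ there are $Q=2^L$ such functions. The trigonometric polynomials involved are bounded by
\begin{align*}
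c_4K^{s+1}n^{-1/2}\leq c_4n^{-1/4}\leq c_2Q^{-2\ell-1}.
\end{align*}
By Lemma \ref{lem:embed}, the functions of block $j$ are densities realized by a random vector $V_j\in\RR^2$. To form $X\in\RR^{2m}$, choose $j$ uniformly at random, put $V_j$ in the $j$-th pair of coordinates, and put zeros elsewhere. This $X$ realizes all the $f_\sigma$, and $\gamma/2\leq f_\sigma\leq3\gamma/2$.

We use Assouad's argument in $L^2$ and then interpolate. Draw $\sigma$ uniformly, draw the data from $f_\sigma*f_\epsilon$, and let $\sigma'$ be a new draw from the posterior law of $\sigma$. By Lemma \ref{lem:chi}, two sign vectors that differ only at $k$ give laws of $Y$ with $\chi^2$ divergence $\lesssim a_k^2k^{-2s}=c_4^2/n$. For $c_4$ small, the corresponding laws of $\mathcal Y_n$ are within $1/2$ in total variation. Hence $\PP(\sigma_k\neq\sigma'_k)\geq1/4$ for all $k$.

The distribution functions of $f_\sigma$ and $f_{\sigma'}$ differ by $\Delta=\sum_k(\sigma_k-\sigma'_k)a_k\Psi_k$. Put $S^2=\sum_ka_k^2/k^2=c_4^2v(K)^2/n$. Orthogonality and \eqref{eq:Psi} give $\EE\|\Delta\|_2^2\gtrsim S^2$. Both $\sigma$ and $\sigma'$ are uniform, so Khintchine's inequality and \eqref{eq:Psi} give
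\begin{align*}
\EE\|\Delta\|_4^4\lesssim\int\Big(\sum_ka_k^2\Psi_k^2\Big)^2\leq\Big(\sum_ka_k^2\|\Psi_k\|_\infty^2\Big)\Big(\sum_ka_k^2\|\Psi_k\|_2^2\Big)\lesssim S^4 .
\end{align*}
By H\"older's inequality, $\EE\|\Delta\|_2^2\leq(\EE\|\Delta\|_1)^{2/3}(\EE\|\Delta\|_4^4)^{1/3}$, whence $\EE\|\Delta\|_1\gtrsim S$. The pairs $(\sigma,\mathcal Y_n)$ and $(\sigma',\mathcal Y_n)$ have the same law. By the triangle inequality, the Bayes risk of any estimator is therefore at least $\EE\|\Delta\|_1/2\gtrsim v(K)/\sqrt n$.

\medskip
\emph{Step 2: a lattice design for $d\leq n^\rho$.} We construct a family with risk $\gtrsim1/T$. For a constant $C_1\geq1$, let
\begin{align*}
m=\max\{1,\lfloor(d-1)/2\rfloor\}\geq d/4,\qquad Q=\lceil C_1\sqrt{T/m}\rceil,\qquad L=4Q,\qquad K=4Q^2 .
\end{align*}
Consider the nonnegative function
\begin{align*}
g(x)=\Phi(x)\,(1+\cos(Lx_1))\,\mathsf F_L(Lx_2)
=\Phi(x)\sum_{|j|\leq1}\sum_{|k|<L}2^{-|j|}\Big(1-\frac{|k|}L\Big)e^{iL(jx_1+kx_2)} .
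\end{align*}
For an integer $q$ with $Q<q\leq2Q$, let $\theta_q=(1,q)/\sqrt{1+q^2}$. The distance from $L(j,k)$ to $\RR\theta_q$ is $L|k-jq|/\sqrt{1+q^2}$, which is at least 1 unless $k=jq$. By \eqref{eq:slice},
\begin{align*}
\pi_{\theta_q}g=\varphi\,(1+P_{q-Q}),\qquad\text{where }P_{q-Q}(z)=\Big(1-\frac qL\Big)\cos\big(L\sqrt{1+q^2}\,z\big).
\end{align*}
In particular, $g$ is a probability density. The frequencies $L\sqrt{1+q^2}$ are $1$-separated and lie in $[K,4K]$, and $1-q/L\geq1/2$. So $P_1,\dots,P_Q$ is a dictionary at frequency $K$. Consider the densities \eqref{eq:fw} with $a=1$, for all $Q^m$ words.

If $m=1$, they are realized by the density $(\Gamma+g)/2$ on $\RR^2$. If $m\geq2$, then $2m+1\leq d$, and we define $X\in\RR\times(\RR^2)^m$ as follows, all unspecified coordinates being zero. With probability $1/2$, the first coordinate is drawn from $\gamma$. For each $0\leq j<m$, with probability $1/(2m)$, the first coordinate is $\Lambda j/m$ and the pair of index $j$ is $V/m$, where $V\sim g$. For $\beta=(1,\theta_{Q+w_0},\dots,\theta_{Q+w_{m-1}})$, the density of $\beta^\top X$ is $f_w$.

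Since $T/m\geq n^{1/(2s+1)-\rho}$, we have $\log Q\gtrsim\log n$ and $m\log Q\gtrsim N$, uniformly in $C_1$. Also $4C_1^2T\leq mK\leq16C_1^2T$, so that $n(mK)^{-2s}\leq(4C_1^2)^{-2s}N$. Thus \eqref{eq:fanocond} holds for $C_1$ large, and Lemma \ref{lem:fano} gives risk $\gtrsim1/T$.

\medskip
\emph{Step 3: a categorical design for $d>n^\rho$.} For each $B\in[N,T]$, we construct a family with risk $\gtrsim B^{s-1}T^{-s}$. For a constant $C_1\geq6$, let
\begin{align*}
m=Q=\Big\lfloor\frac N{2\log n}\Big\rfloor\leq\frac d2,\qquad K=\lceil C_1B/m\rceil,\qquad a=(B/T)^s .
\end{align*}
Here $N\geq n^\rho$, so that $m$ is large and $m\log m\gtrsim N$. Moreover $K\geq12\log n$, so that $2^{K/8}\geq m$. By the Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov}, there are $\sigma^1,\dots,\sigma^m\in\{-1,1\}^K$, any two of which differ in at least $K/8$ places. Put
\begin{align*}
R_q(z)=\frac1K\sum_{j=1}^K\sigma^q_j\,\mathsf F_K\Big(z-\frac{2\pi j}K\Big),\qquad P_q(z)=R_q(z)\cos(2Kz).
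\end{align*}
Since $\sum_j\mathsf F_K(z-2\pi j/K)=K$, we have $|P_q|\leq1$. For $|k|<K$, the $k$-th Fourier coefficient of $R_q$ is $(1-|k|/K)K^{-1}\sum_j\sigma_j^qe^{-2\pi ijk/K}$. Keep only the indices $-K/2<k\leq K/2$ and apply the discrete Parseval identity. This shows that, for $q\neq q'$, the squared moduli of the coefficients of $R_q-R_{q'}$ sum to at least $\|\sigma^q-\sigma^{q'}\|^2/(4K)\geq1/8$. Multiplication by $\cos(2Kz)$ halves this sum and moves the frequencies to integers with $K<|k|<3K$. So $P_1,\dots,P_m$ is a dictionary at frequency $K$.

Let $\mathcal W$ be the set of the $m!\geq(m/e)^m$ words in which each letter occurs once. Define $X\in\RR\times\RR^m$ as follows. With probability $1/2$, $X=(V_0,0)$ with $V_0\sim\gamma$. For each $1\leq q\leq m$, with probability $1/(2m)$, $X=(V_q/m,e_q)$, where $V_q\sim\varphi(1+aP_q)$ and $e_q$ is the $q$-th basis vector of $\RR^m$. For $w\in\mathcal W$ and $\beta=(1,\sum_j(\Lambda j/m)e_{w_j})$, the density of $\beta^\top X$ is $f_w$. As $m+1\leq d$, the family is $d$-realizable.

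Finally, $C_1B\leq mK\leq(C_1+1)B$, so that $na^2(mK)^{-2s}\leq C_1^{-2s}N$. Thus \eqref{eq:fanocond} holds for $C_1$ large, and Lemma \ref{lem:fano} gives risk $\gtrsim a/B=B^{s-1}T^{-s}$.

\medskip
\emph{Step 4: conclusion.} It suffices to obtain each of the two terms of $r_{n,d}$ from some family. If $d\leq n^\rho$, then $K\gtrsim N$ in Step 1, which gives $v(N)/\sqrt n$, while Step 2 gives $1/T$.

If $d>n^\rho$, then Step 3 with $B=T$ gives $1/T$. With $B=N$ it gives $N^{s-1/2}/\sqrt n$, which is of order $v(N)/\sqrt n$ when $s>1/2$. When $s\leq1/2$ we use Step 1 instead, in which $K\gtrsim n^\rho$ and therefore $v(K)\gtrsim v(N)$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:dlse}}
Multiplying $X$, $Y$ and $\epsilon$ by the same positive number leaves $\DD_n$ unchanged, so we may again assume that $M\geq M_0$. Let $B=n^{1/(2s+2)}$ and $\tau=A/\sqrt n$, where $A$ is a constant chosen below and $n$ is large enough that $\tau\leq c_1$. Take $\beta_0=e_1$ and the design density
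\begin{align*}
\Gamma(x)+\Phi(x)\big(c_1\cos(Bx_1)+\tau\sin x_2\big).
\end{align*}
Let $F^\gamma$ be the distribution function of $\gamma$, and let $S(z)=\int_{-\infty}^z\varphi(x)\sin x\,dx$. This is a nonzero even Schwartz function with compact spectrum. By \eqref{eq:slice}, $F_0=F^\gamma+c_1\Psi_B$ and $F_{e_2}=F^\gamma+\tau S$.

Let $\mathcal A=\{\beta\neq0:|e_1^\top\beta|\leq\|\beta\|/4\}$, and apply \eqref{eq:slice} again. If $\beta\notin\mathcal A$, the sine term does not contribute to $\mu_\beta$, so $\mu_\beta$ is symmetric. If $\beta\in\mathcal A$, the cosine term does not contribute, so $\|F_\beta-F^\gamma(\cdot/\lambda)\|_\infty\leq\tau$ with $\lambda=\|\beta\|$.

We first show that every $\beta\in\mathcal A$ gives a poor estimate. Let $I_\lambda=\int|F_0-F^\gamma(\cdot/\lambda)|\varphi$. If $\lambda\leq1/2$, then $I_\lambda\geq\int|F^\gamma(2\,\cdot)-F^\gamma|\varphi-O(1/B)$. Suppose now that $\lambda>1/2$. Two integrations by parts give $\Psi_B=B^{-1}\varphi\sin(B\,\cdot)+O(B^{-2})$ in supremum norm. They also give $\int\{F^\gamma-F^\gamma(\cdot/\lambda)\}\varphi\sin(B\,\cdot)=O(B^{-2})$, uniformly in $\lambda>1/2$. Hence
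\begin{align*}
I_\lambda\geq\int\{F_0-F^\gamma(\cdot/\lambda)\}\,\varphi\sin(B\,\cdot)=\frac{c_1\|\varphi\|_2^2}{2B}+O(B^{-2}).
\end{align*}
It follows that, for some $c>0$ and all large $n$,
\begin{align}\label{eq:bad}
\|\varphi\|_\infty W_1(\mu^*_\beta,\mu_0)\geq c/B-\tau-\delta_n^X\qquad\text{for all }\beta\in\mathcal A .
\end{align}

Next we show that the DLSE falls in $\mathcal A$ with probability bounded below. Let $\PP'$ be the law of the data when the design is unchanged but the $Z_i$ have distribution function $F_0+\tau S$. The responses then have distribution function $F^{Y\prime}=(F_0+\tau S)*f_\epsilon$. By Fourier inversion,
\begin{align}\label{eq:e2}
\|F^{Y\prime}-H_{e_2}\|_\infty=c_1\|\Psi_B*f_\epsilon\|_\infty\lesssim B^{-1-s}=n^{-1/2}.
\end{align}
Define $\psi$ by $\FT\psi(t)=\FT S(t)/\kappa(-t)$. This transform is of class $C^\ell$ with compact support, so $\int\psi^2/\gamma<\infty$. For $\beta\notin\mathcal A$, the function $F_0-F_\beta$ is odd almost everywhere, and therefore
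\begin{align*}
\int\psi\,(F^{Y\prime}-H_\beta)=\int S\,(F_0-F_\beta+\tau S)=\tau\|S\|_2^2 .
\end{align*}
The density of $F^{Y\prime}$ is $\gtrsim\gamma$ by Lemma \ref{lem:chi}. The Cauchy--Schwarz inequality thus gives
\begin{align}\label{eq:sym}
\int(F^{Y\prime}-H_\beta)^2dF^{Y\prime}\gtrsim\tau^2=A^2/n\qquad\text{for all }\beta\notin\mathcal A .
\end{align}
The constants in \eqref{eq:e2} and \eqref{eq:sym} do not depend on $A$. Combine these two bounds with Lemma \ref{lem:compare}, applied to $F^{Y\prime}$, and with Markov's inequality for $\delta_n^X+\delta_n^Y$. For $A$ large enough, the event
\begin{align*}
E=\Big\{\inf_{\beta\notin\mathcal A}\DD_n(\beta)>\DD_n(e_2),\ \ \delta_n^X\leq\tau\Big\}
\end{align*}
then satisfies $\PP'(E)\geq1/2$. By Lemma \ref{lem:chi}, $\EE(d\PP'/d\PP)^2\leq(1+C\tau^2)^n\leq e^{CA^2}$. The Cauchy--Schwarz inequality gives $\PP(E)\geq e^{-CA^2}/4$. On $E$, every DLSE lies in $\mathcal A$. Since $\tau=o(1/B)$, the result follows from \eqref{eq:bad}. \hfill$\Box$

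\subsection{Proof of the lemmas}
\subsubsection{Proof of Lemma \ref{lem:compare}}
Let $g=F^Y-H_\beta$. The function $F_n^Y-F_\beta^**f_\epsilon$ is within $\delta_n^X+\delta_n^Y$ of $g$ in supremum norm. This gives the first bound. It also reduces the second bound to
\begin{align}\label{eq:norms}
\|g\|_{L^2(F^Y)}\leq2\|g\|_{L^2(F_n^Y)}+6\delta,\qquad\delta:=\delta_n^Y>0 .
\end{align}
Let $q$ and $q_n$ be the quantile functions of $F^Y$ and $F_n^Y$. As $F^Y$ is continuous, $F^Y(q(u))=u$ and $|F^Y(q_n(u))-u|\leq\delta$ for $u\in(0,1)$. For $u>2\delta$, the point $y=q_n(u-2\delta)$ satisfies $u-3\delta\leq F^Y(y)<u$, so that $y<q(u)$. Since $H_\beta$ is nondecreasing,
\begin{align*}
g(q(u))=u-H_\beta(q(u))\leq g(y)+3\delta .
\end{align*}
For $u\leq2\delta$ we have $g(q(u))\leq2\delta$. Taking $L^2(0,1)$ norms in $u$ gives $\|g_+\|_{L^2(F^Y)}\leq\|g\|_{L^2(F_n^Y)}+3\delta$. The same argument with $y=q_n(u+2\delta)$ bounds the negative part, and \eqref{eq:norms} follows. \hfill$\Box$

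\subsubsection{Proof of Lemma \ref{lem:rank}}
The function $\mathcal D$ is continuous by dominated convergence. If $\mathcal D(\beta)=0$, then $H_\beta=F^Y$ on a set whose image under $F^Y$ is dense in $(0,1)$. By monotonicity, $H_\beta=F^Y$ everywhere. In view of (I), the zero set of $\mathcal D$ is therefore $\mathcal B_0$.

Suppose that $\|\beta_j\|\to\infty$ and $\beta_j/\|\beta_j\|\to u$. If $q=\PP(u^\top X>0)$ is positive, then $\limsup_jH_{\beta_j}(y)\leq1-q$ for all $y$, and Fatou's lemma gives $\liminf_j\mathcal D(\beta_j)\geq q^3/3$. The case $\PP(u^\top X<0)>0$ is symmetric, and one of the two cases occurs. So every sequence along which $\mathcal D$ tends to zero is bounded, and its limit points lie in $\mathcal B_0$. Thus $\mathcal B_0$ is compact, and it suffices to prove the inequality in a neighbourhood of each $b\in\mathcal B_0$.

By Fubini's theorem, $H_{\beta+u}-H_\beta=-\int_0^1u^\top h_{\beta+tu}\,dt$ in $L^1$. Hence $\Xi(\beta)=H_\beta-F^Y$ defines a $C^1$ map from $\RR^d$ to $L^1(\RR)$. Its derivative at $\beta$ is $u\mapsto-u^\top h_\beta$, with kernel $\mathcal K(\beta)$.

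Let $k=d-\dim\mathcal K(b)$. The elements $g$ of the $k$-dimensional space $\{u^\top h_b:u\in\RR^d\}$ vanish almost everywhere on $\{f_Y=0\}$. The functionals $g\mapsto\int\psi g$ with $|\psi|\leq\min(1,f_Y)$ therefore separate the points of this space. Choose $k$ of them that form a basis of its dual, and let $L:L^1\to\RR^k$ be the bounded linear map that they define. Then $L\circ\Xi$ is a $C^1$ submersion at $b$, and
\begin{align*}
\|L\Xi(\beta)\|\leq\sqrt k\int|\Xi(\beta)|f_Y\leq\sqrt{k\mathcal D(\beta)} .
\end{align*}
By the inverse function theorem, there is a Lipschitz $C^1$ diffeomorphism $\Theta$, from a ball centred at the origin of $\RR^k\times\RR^{d-k}$ onto a neighbourhood of $b$, such that $\Theta(0,0)=b$ and $L\Xi(\Theta(x,w))=x$.

On this neighbourhood, $\mathcal K(\beta)$ is contained in the kernel of the derivative of $L\circ\Xi$, which has dimension $d-k$. By (R), the two spaces are equal if the ball is small enough. It follows that $\Xi(\Theta(x,w))$ does not depend on $w$. In particular $\Xi(\Theta(0,w))=0$, so $\Theta(0,w)\in\mathcal B_0$ by (I). For $\beta=\Theta(x,w)$ we conclude that
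\begin{align*}
\dist(\beta,\mathcal B_0)\leq\|\Theta(x,w)-\Theta(0,w)\|\leq C\|x\|\leq C\sqrt{k\mathcal D(\beta)} .
\end{align*}
\hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem:high}}
Write $G=G_{N,T}$. We have $\bar g_\psi(z)=\int\psi(x)(G*f_\epsilon)(x-z)dx$ and $(G*f_\epsilon)'=k_T-k_N$. This proves the first claim.

If $A\leq B\leq2A$, then \eqref{eq:carlson} and \eqref{eq:symbol} give $\|G_{A,B}\|_1^2\lesssim A^{s-1/2}A^{s-3/2}$. Splitting $[N,T]$ at the points $2^jN$, we obtain
\begin{align*}
\|g_\psi\|_\infty\leq\|G\|_1\lesssim\sum_{j\geq0:\ 2^jN\leq T}(2^jN)^{s-1},
\end{align*}
which proves the second claim.

Now let $s=1$. Mikhlin's theorem \citep[Section 6.2]{grafakos} states that convolution with $G$ is bounded on $L^4(\RR)$, with norm at most a universal constant times $\sup_t\{|\FT G(t)|+|t(\FT G)'(t)|\}$. By \eqref{eq:symbol}, this norm is $\lesssim1$. Moreover, $\int_{|x|\geq1}|G|\lesssim\|(\FT G)'\|_2\lesssim1$ by the Cauchy--Schwarz inequality.

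Let $I$ be an interval of length 1, and $I'$ the concentric interval of length 3. We apply the first bound to $\psi\one_{I'}$ and the second to $\psi-\psi\one_{I'}$, and get $\int_Ig_\psi^4\lesssim1$. Summing over unit intervals, we find that for all $z$,
\begin{align*}
\big(\EE g_\psi(z+\epsilon)^2\big)^2\leq\int\frac{g_\psi(z+x)^4}{1+x^2}\,dx\int(1+x^2)f_\epsilon(x)^2dx\lesssim\|\kappa\|_2^2+\|\kappa'\|_2^2\lesssim1 .
\end{align*}
\hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem:chi}}
The inequality $1+(y-x)^2\leq2(1+x^2)(1+y^2)$ gives $\gamma*f_\epsilon\gtrsim\gamma$, and hence the first claim. By Plancherel's theorem, $\int g^2/\gamma\asymp\sum_{j=0}^\ell\|(\FT g)^{(j)}\|_2^2$ for any real function $g\in L^2$. The Leibniz rule and (OS) now give
\begin{align*}
\int\frac{(\Delta*f_\epsilon)^2}{f*f_\epsilon}\lesssim\sum_{j=0}^\ell\|(\kappa\,\FT\Delta)^{(j)}\|_2^2\lesssim B^{-2s}\sum_{j=0}^\ell\|(\FT\Delta)^{(j)}\|_2^2\lesssim B^{-2s}\int\frac{\Delta^2}\gamma\leq a^2B^{-2s}.
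\end{align*}
\hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem:embed}}
Let $\theta_q=(\cos(q/Q),\sin(q/Q))$, let $\eta_q$ be a unit vector orthogonal to $\theta_q$, and put
\begin{align*}
g_q(x)=(\varphi P_q)(\theta_q^\top x)\;Q^{-1}\varphi(\eta_q^\top x/Q).
\end{align*}
Then $\pi_{\theta_q}g_q=\varphi P_q$. Every point $t$ of the spectrum of $g_q$ satisfies $|\theta_q^\top t|\geq3/4$ and $|\eta_q^\top t|\leq1/(4Q)$. For $q'\neq q$, the angle between $\theta_q$ and $\theta_{q'}$ lies in $[1/Q,1)$, so its tangent is at least $1/Q$. The line $\RR\theta_{q'}$ therefore misses the spectrum of $g_q$, and $\pi_{\theta_{q'}}g_q=0$. As $\varphi$ is a Schwartz function,
\begin{align*}
\sum_{q=1}^Q|g_q(x)|\leq Cc_2Q^{-2\ell-1}(1+\|x\|/Q)^{-2\ell-1}\leq C'c_2\Gamma(x),
\end{align*}
where $C$ and $C'$ depend only on $\ell$. Take $c_2=1/(2C')$. Then $\Gamma+\sum_qg_q$ is a probability density lying between $\Gamma/2$ and $3\Gamma/2$, and its marginal in the direction $\theta_q$ is $\gamma+\varphi P_q$. \hfill$\Box$

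\subsubsection{Proof of Lemma \ref{lem:fano}}
The sum $\sum_{j=0}^{m-1}\varphi(mz-\Lambda j)$ is bounded uniformly in $m$ and $z$. For $|z|>2\Lambda$, each argument has modulus at least $m|z|/2$, so the sum is at most a constant times $m(m|z|)^{-2\ell}$. Hence it is at most a constant times $\gamma(z)$ for all $z$. This proves the first claim.

Let $f_*$ be the density \eqref{eq:fw} with $a=0$. We have just seen that $|f_w-f_*|\lesssim a\gamma$. The spectrum of $f_w-f_*$ lies in $\{mK/2\leq|t|\leq5mK\}$. By Lemma \ref{lem:chi} and \eqref{eq:fanocond}, the Kullback--Leibler divergence of the law of $\mathcal Y_n$ under $f_w$ from its law under $f_*$ is at most $(m/16)\log Q$, if $c_3$ is small enough.

At most $2^mQ^{m/2}$ words lie within Hamming distance $m/2$ of a given word. So $\mathcal W$ has a subset $\mathcal W'$ whose words differ pairwise in more than $m/2$ places, with
\begin{align*}
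|\mathcal W'|\geq\Big(\frac{\sqrt Q}{2e}\Big)^m\geq Q^{m/4}\geq4 .
\end{align*}
The divergences above are at most $\frac14\log|\mathcal W'|$. By Fano's inequality, any rule for identifying a uniformly drawn $w\in\mathcal W'$ fails with probability at least $1-\frac14-\log2/\log|\mathcal W'|\geq\frac14$. It remains to show that distinct $w,w'\in\mathcal W'$ give laws at $W_1$ distance $\gtrsim a/(mK)$.

Write $\Delta(z)=f_w(z)-f_{w'}(z)=\frac a2u(mz)$ and $b_{j\omega}=c_{w_j\omega}-c_{w'_j\omega}$. Then
\begin{align*}
\FT u(t)=\sum_{\omega\in\Omega}\FT\varphi(t+\omega)\sum_{j=0}^{m-1}b_{j\omega}e^{i\Lambda jt}.
\end{align*}
The terms indexed by different $\omega$ have disjoint supports. Each inner sum has period $2\pi/\Lambda$, and $\FT\varphi(t+\omega)\geq1/2$ on an interval of that length. Therefore
\begin{align*}
\|u\|_2^2\geq\frac1{4\Lambda}\sum_{j,\omega}|b_{j\omega}|^2\geq\frac m{128\Lambda}.
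\end{align*}
So $\|\Delta\|_2^2\gtrsim a^2$, and $\|\Delta\|_1\geq\|\Delta\|_2^2/\|\Delta\|_\infty\gtrsim a$.

Finally, Bernstein's inequality for band-limited functions states that $\|g'\|_1\leq B\|g\|_1$ whenever $g\in L^1$ has spectrum in $[-B,B]$. We apply it to $g(z)=\int_{-\infty}^z\Delta$. The $W_1$ distance between the two laws is $\|g\|_1\geq\|\Delta\|_1/(5mK)\gtrsim a/(mK)$. \hfill$\Box$

\end{document}
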